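# No Fixed Kernel Makes t-process Regression with Independent Errors Rate-Optimal at Every Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In t-process regression with independent errors, the regression function has a random scale of its own, so the data choose the amount of smoothing. We determine how far this can strengthen the information consistency of the model. The covariates are random, the true errors are Gaussian, and the true function lies in a Sobolev ellipsoid of smoothness $\beta>1/2$. For every fixed continuous kernel of infinite rank, and every way of choosing the scale, the Kullback–Leibler risk misses the minimax order for all large $\beta$. The same holds for the error of the h-likelihood predictor at the design points. Requiring the minimax order at a large smoothness $B$ inflates both risks at a fixed $\beta$ by a factor of order $B^{2\beta/(2\beta+1)}$, and this order is attained. For the Kullback–Leibler risk with the worst function chosen given the design, we find the exact leading constant over all kernels as $B\to\infty$. Two constructions show that the impossibility is sharp. A fixed kernel can come within any diverging factor of the minimax order for all $\beta$, and a kernel depending on the sample size can attain it.

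## 1. Introduction

Suppose that $J$ curves are recorded at common covariates $x_1,\dots,x_n$,
$$
y_{jl}=f_0(x_l)+\sigma_jz_{jl},\qquad j=1,\dots,J,\quad l=1,\dots,n, \tag{1}
$$
where the $z_{jl}$ are independent standard normal variables. A process regression model estimates $f_0$ by treating it as a random function $f$. In Gaussian process regression (GPR), $f\sim GP(k)$ for a covariance kernel $k$. Heavy-tailed models take $f|r_0\sim GP(r_0k)$ with a random scale $r_0$.

In the joint error model of Wang, Shi and Lee (2017), one scale multiplies both $f$ and the errors, and it cancels from the predictor. Wang, Noh, Lee and Shi (2017) gave independent scales to $f$ and to each error curve, and estimated them by h-likelihood. Their Theorem 1 states information consistency: the Kullback–Leibler risk is $o(n)$ when $f_0$ belongs to the reproducing kernel Hilbert space of $k$. In their model $r_0$ acts as a smoothing parameter. One may therefore hope that a well-chosen kernel improves $o(n)$ to the minimax order, whatever the smoothness of $f_0$.

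Earlier results concern particular kernels. Wahba (1985) found that likelihood tuning of splines fails to exploit high smoothness. The closest work is that of Szabó, van der Vaart and van Zanten (2013) in the white noise model and Sniekers and van der Vaart (2015) in regression; see also Rousseau and Szabó (2017). They showed that, for eigenvalues following a power law, a fitted scale adapts up to a finite smoothness and then saturates.

Infinitely smooth kernels appear to offer a way out. Without tuning they can be very slow (van der Vaart and van Zanten, 2011; see Castillo, 2008, for lower bounds under fixed Gaussian priors). With a suitable penalty, however, a single Gaussian kernel gives the minimax estimation rate at every Sobolev order (Lin and Brown, 2004; Lin and Reimherr, 2025). Sharp bounds on the determinant term of the Kullback–Leibler risk are also known for several classes of kernels (Janz, Akhavan and Tsybakov, 2026). To our knowledge, no earlier lower bound covers all kernels together with all choices of the scale.

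In this paper we prove such a bound. We assume no regularity of the eigenvalue sequence, no bound on the eigenfunctions, and no relation between the eigenfunctions and the basis that defines smoothness. A kernel with slowly decaying eigenvalues saturates. A kernel with rapidly decaying eigenvalues must, at infinitely many sample sizes, pay heavily in likelihood for each additional degree of freedom. We quantify the second effect and show that power-law kernels give asymptotically the best compromise. The kernel is held fixed in the lower bounds, so estimated length scales are not covered.

Section 2 describes the model and the risks. Section 3 gives the lower bounds and the matching constructions. Examples and concluding remarks follow in Sections 4 and 5. The proofs are collected in the Appendix.

## 2. Independent error regression models

Let $\mathcal X$ be a compact metric space and $\mu$ a probability measure on it with full support. The covariates $\mathbf X=(x_1,\dots,x_n)$ are an independent sample from $\mu$, independent of the errors. The number $J\ge1$ and the values $\sigma_j>0$ are fixed. Thus (1) is the extended t-process error model, given its random effects. Put
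$$
\tau=\sum_{j=1}^J\sigma_j^{-2},\qquad N=n\tau .
$$

By a *kernel* we mean a continuous covariance function on $\mathcal X$ with infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ in $L^2(\mu)$. Its *decay index* is
$$
\alpha=\liminf_{i\to\infty}\frac{\log(1/\lambda_i)}{\log i}\in[1,\infty].
$$

### 2.1. Estimation procedure

Given $\mathbf r=(r_0,\dots,r_J)$, the working model takes $f\sim GP(r_0k)$ and gives the $j$th curve independent errors of variance $\phi r_j$. The density $p_{\mathbf r}$ of the stacked responses is centred normal with covariance
$$
r_0\mathbf 1\mathbf 1^T\otimes\mathbf K_n+\phi\,\mathrm{diag}(r_1,\dots,r_J)\otimes\mathbf I_n,\qquad \mathbf K_n=(k(x_l,x_{l'})).
$$
In the TP-TP model the scales are independent, with inverse gamma densities $g_\nu(r)\propto r^{-\nu-1}e^{-(\nu-1)/r}$. For fixed $\phi>0$ and $\nu_0,\nu_1>1$, the h-likelihood estimate $\hat{\mathbf r}$ is a global maximizer of
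$$
h_1(\mathbf r)=\log p_{\mathbf r}(\mathbf y)+\log g_{\nu_0}(r_0)+\sum_{j=1}^J\log g_{\nu_1}(r_j).
$$
The predictor at the design points is
$$
\hat{\mathbf f}=\hat r_0\mathbf K_n(\hat r_0\mathbf K_n+\hat\tau^{-1}\mathbf I_n)^{-1}\bar{\mathbf y},\qquad
\hat\tau=\sum_j\frac1{\phi\hat r_j},\quad \bar{\mathbf y}=\frac1{\hat\tau}\sum_j\frac{\mathbf y_j}{\phi\hat r_j}. \tag{2}
$$

Our Kullback–Leibler lower bounds cover many other procedures. Let
$$
\Omega_n=\{\mathbf r:\ r_0>0,\ r_j\ge n^{-2}\text{ for }j\ge1\}.
$$
A *scale rule* is a sequence of positive functions $\hat p(\mathbf y|\mathbf X)$ with $\hat p\le\sup_{\mathbf r\in\Omega_n}p_{\mathbf r}$ for large $n$. This includes every plug-in fit and every mixture over $\Omega_n$, with a mixing law that may depend on $n$. The h-likelihood fit $p_{\hat{\mathbf r}}$ is a scale rule by Lemma 2 in the Appendix.

### 2.2. Risks over Sobolev ellipsoids

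Let $e_1,e_2,\dots$ be continuous, uniformly bounded and orthonormal in $L^2(\mu)$. For $\beta>1/2$, put
$$
S_\beta=\Big\{f=\sum_if_ie_i:\ \sum_ii^{2\beta}f_i^2\le1\Big\},\qquad q=2\beta+1 .
$$
For the trigonometric basis on $[0,1]^p$, this corresponds to periodic Sobolev smoothness $p\beta$. The minimax orders on $S_\beta$ are $N^{1/q}$ for the Kullback–Leibler risk and $N^{-2\beta/q}$ for squared error (Yang and Barron, 1999).

Let $p_0$ be the density of the responses under (1). Write
$$
D_n(f_0|\mathbf X)=E\{\log(p_0/\hat p)\,|\,\mathbf X\},\qquad \|g\|_n^2=n^{-1}\sum_lg(x_l)^2 .
$$
Information consistency means that $ED_n(f_0|\mathbf X)=o(n)$. We study the normalized risks
$$
\begin{aligned}
D(\beta)&=\limsup_{n}N^{-1/q}\sup_{f_0\in S_\beta}E\,D_n(f_0|\mathbf X),\\
D^*(\beta)&=\limsup_{n}N^{-1/q}\,E\sup_{f_0\in S_\beta}D_n(f_0|\mathbf X),\\
R(\beta)&=\limsup_{n}N^{2\beta/q}\sup_{f_0\in S_\beta}\mathrm{median}\,\|\hat f-f_0\|_n^2 .
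\end{aligned}
$$
In $D^*$ the worst function is chosen for the realized design, so $D\le D^*$. The risk $R$ always refers to the predictor (2). A finite value means that the minimax order is attained.

## 3. Limits of information consistency

### 3.1. Lower bounds for all kernels

Define
$$
A(\beta,s)=\tfrac12\,q^{1/q}s^{2\beta/q}.
$$

**Theorem 1** *Let $k$ be a kernel not depending on $n$, with decay index $\alpha$. Let $\beta>1/2$, and take any scale rule.*

*(a) If $\alpha<2\beta$, then $D(\beta)=R(\beta)=\infty$. Each risk exceeds its minimax order by a positive power of $n$ along a subsequence.*

*(b) If $\alpha>4$, then $D(\beta)\ge A(\beta,\alpha-4)/4$.*

*(c) There are $c_\beta$, depending only on $\beta$, and $\alpha_0$, depending only on $\beta$ and the $\sigma_j$, such that for $\alpha>\alpha_0$,*
$$
D^*(\beta)\ge(1-c_\beta/\alpha)A(\beta,\alpha),\qquad R(\beta)\ge A(\beta,\alpha-4)/240 .
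$$

*When $\alpha=\infty$, parts (b) and (c) say that all three risks are infinite.*

Applying (a) when $\alpha$ is finite, and (b) and (c) otherwise, gives the following.

**Corollary 1** *For every fixed kernel and every scale rule, $D(\beta)=R(\beta)=\infty$ for all sufficiently large $\beta$.*

**Remark 1** The bounds on $D$ hold even if $r_0$ is chosen with knowledge of $f_0$. Replacing the t-process by a slash process, a contaminated normal process or another scale mixture therefore cannot help. The bounds on $R$ concern likelihood tuning, so they do not conflict with Lin and Brown (2004).

### 3.2. The price of a wide range of adaptation

For $B\ge1$, let $k_B(u,v)=\sum_ii^{-2B}e_i(u)e_i(v)$.

**Theorem 2** *For the h-likelihood fit with kernel $k_B$, both $D^*(\beta)$ and $R(\beta)$ are finite for $1/2<\beta\le B$. If $\beta<B$, then*
$$
D^*(\beta)\le U(\beta,B):=\Big\{\frac{\pi\beta/B}{\sin(\pi\beta/B)}\Big\}^{1/q}A\Big(\beta,\frac{\pi}{\sin\{\pi/(2B)\}}\Big),
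$$
*and $R(\beta)\le C_\sigma U(\beta,B)$, where $C_\sigma$ depends only on the $\sigma_j$.*

The orders in $n$ agree with those of Szabó et al. (2013) and Sniekers and van der Vaart (2015). What we need is the constant, which meets the lower bound.

**Theorem 3** *Fix $\beta>1/2$ and let $B\to\infty$. Over all fixed kernels and scale rules with $D(B)<\infty$,*
$$
\inf D^*(\beta)=\{1+O(1/B)\}\ \tfrac12(2\beta+1)^{1/(2\beta+1)}(2B)^{2\beta/(2\beta+1)},
$$
*and $\inf D(\beta)$ lies between $1/4-o(1)$ and $1+o(1)$ times this quantity. Over all fixed kernels with $R(B)<\infty$, the infimum of $R(\beta)$ is of exact order $B^{2\beta/(2\beta+1)}$. The h-likelihood fit with kernel $k_B$ attains all the upper bounds.*

### 3.3. Sharpness of the impossibility

Given exponents $s_i\ge2$, define
$$
k(u,v)=\sum_i\lambda_ie_i(u)e_i(v),\qquad\lambda_1=1,\quad\lambda_{i+1}=\lambda_i\Big(\frac i{i+1}\Big)^{s_i}. \tag{3}
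$$

**Theorem 4** *Consider the h-likelihood fit with kernel (3).*

*(a) Let $1\le\omega_n\to\infty$ with $\omega_n=O(\log n)$, and take $s_i=2+\inf_{n\ge i}\omega_n$. With this fixed kernel, for every $\beta>1/2$,*
$$
E\sup_{f_0\in S_\beta}D_n(f_0|\mathbf X)=O(\omega_nN^{1/q}),\qquad
\sup_{f_0\in S_\beta}\mathrm{median}\,\|\hat f-f_0\|_n^2=O(\omega_nN^{-2\beta/q}).
$$

*(b) Take $s_i=2+\log n/\log(i+1)$, so that the kernel depends on $n$. Then $D^*(\beta)$ and $R(\beta)$ are finite for every $\beta>1/2$.*

**Remark 2** By (a), Corollary 1 cannot be strengthened to a rate of divergence common to all kernels. By (b), one random scale is enough at any given sample size. The obstruction arises because a single process has to serve all sample sizes.

## 4. Examples

Take $\mu$ uniform on $[0,1]^p$ and the trigonometric basis.

The kernel used by Wang, Noh, Lee and Shi (2017) is the sum of a squared exponential kernel and a linear kernel. It is infinitely differentiable, so $\alpha=\infty$. For any fixed positive values of its parameters, Theorem 1 gives $D(\beta)=R(\beta)=\infty$ for every $\beta>1/2$. The same holds for every infinitely differentiable kernel, stationary or not.

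A Matérn kernel of order $\nu$ has $\alpha=1+2\nu/p$ (Widom, 1963). It loses a power of $n$ when $p\beta>\nu+p/2$. Raising $\nu$ widens the range, but for fixed $\beta$ the normalized risks then grow at least as fast as $\nu^{2\beta/q}$. For instance, at $\beta=1$ the least value of $D^*(1)$ compatible with $D(B)<\infty$ is asymptotically $(3/2)^{1/3}B^{2/3}$.

## 5. Concluding remarks

An independent scale for $f$ allows the minimax order over any bounded range of smoothness. No fixed kernel extends this to an unbounded range, and Theorem 3 gives the cost of widening the range. Other priors adapt through additional parameters. A random length scale gives the minimax rate up to logarithms (van der Vaart and van Zanten, 2009), and infinitely many block scales give it exactly (Gao and Zhou, 2016).

Our lower bounds hold along subsequences of sample sizes. The leading constant is determined for $D^*$, whereas for $D$ a factor of four remains open.

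## Appendix

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$. Write $\mathbf f$ for the vector of values of $f_0$, $\mathbf z_j=(z_{jl})_l$, and $\kappa=\max_xk(x,x)$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $\mathbf K_n/n$. Define
$$
\Lambda(t)=\sum_i\log(1+e^t\hat\lambda_i),\qquad
\Gamma(t)=\sum_i(t+\log\hat\lambda_i)_+,\qquad
m(t)=\#\{i:e^t\hat\lambda_i>1\},
$$
$$
\mathbf H_t=\mathbf I-(\mathbf I+e^t\mathbf K_n/n)^{-1},\qquad
Q(t)=\tau\mathbf f^T(\mathbf I-\mathbf H_t)\mathbf f,\qquad
G(t)=Q(t)+\Gamma(t-2).
$$
Then $\Lambda$ is convex, $\Lambda'(t)=\mathrm{tr}\,\mathbf H_t$, $\Gamma(t)=\int_{-\infty}^tm$, and $Q$ is nonincreasing. Termwise comparison gives
$$
m\le2\Lambda',\qquad0\le\Lambda-\Gamma\le2\Lambda',\qquad\Lambda(t)-\Gamma(t-2)\le2.5\,\Lambda'(t). \tag{A.1}
$$
For the last inequality, the ratio of $\log(1+e^x)-(x-2)_+$ to $e^x/(1+e^x)$ is largest at $x=2$, where it is below $2.42$.

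We use three facts about the design.

**(F1)** Let $\Lambda_\infty(t)=\sum_i\log(1+e^t\lambda_i)$. Then $E\Lambda(t)\le\Lambda_\infty(t)$ and $E\Lambda'(t)\le\Lambda_\infty'(t)$, and $E\Lambda(t)$ is nondecreasing in $n$.

Indeed, the nonzero $\hat\lambda_i$ are the eigenvalues of the operator $n^{-1}\sum_lk(x_l,\cdot)\otimes k(x_l,\cdot)$, whose mean has eigenvalues $\lambda_i$. Both $\Lambda(t)$ and $\Lambda'(t)$ are concave functions of this operator. The operator for $n+1$ points is the average of its leave-one-out versions. Jensen's inequality now gives all three claims.

Moreover, $\Lambda_\infty(t)=O(e^{t/s})$ as $t\to\infty$ whenever $0<s<\alpha$. This follows from $\lambda_i\le Ci^{-s}$ if $s>1$, and from $\sum_i\lambda_i\le\kappa$ otherwise.

**(F2)** For $i\le n$, $\Pr(\hat\lambda_i<\lambda_i/2)\le i\exp\{-n\lambda_i/(8\kappa)\}$.

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives the following. For $n$ independent vectors in $\mathbb R^i$ with identity second moment matrix and squared length at most $L$, the empirical second moment matrix has an eigenvalue below $1/2$ with probability at most $ie^{-n/(8L)}$. Apply this to the first $i$ eigenfunctions, with $n\times i$ matrix of values $\boldsymbol\Psi$. Mercer's theorem gives $L=\kappa/\lambda_i$ and $\mathbf K_n\ge\lambda_i\boldsymbol\Psi\boldsymbol\Psi^T$.

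**(F3)** If $M=o(\sqrt n)$, the empirical Gram matrix of $e_1,\dots,e_M$ tends to the identity in operator norm, in probability. Its expected squared Frobenius distance from the identity is at most $CM^2/n$. Note that $N^{1/q}=o(\sqrt n)$.

We parametrize $\mathbf r$ by $t=\log(Nr_0)$ and $u_j=\phi r_j/\sigma_j^2$, and put $W(\mathbf r)=2\log(p_0/p_{\mathbf r})$. The first lemma uses the standard combination of a Rényi divergence and a finite net, as in Barron and Cover (1991).

**Lemma 1** *Fix $0<\varepsilon<1/2$. There is a random variable $\zeta\ge0$ with $E(\zeta|\mathbf X)\le C\log n$ such that, for all $\mathbf r\in\Omega_n$,*
$$
W(\mathbf r)+\zeta\ge\min\{cn,(1-\varepsilon)G(t)\}.
$$
*Furthermore, $W(\mathbf r)+\zeta\ge cn$ if $\max_ju_j\ge2$, or if $\min_ju_j\le1/2$ and $\Lambda'(t)\le n/20$. The constants do not depend on the kernel, the design or $f_0$. Consequently every scale rule satisfies*
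$$
2D_n(f_0|\mathbf X)\ge\min\{cn,(1-\varepsilon)\inf_tG(t)\}-C\log n. \tag{A.2}
$$

**Proof**: Condition on $\mathbf X$ and divide the $j$th curve by $\sigma_j$. Let $\mathbf b$ be the unit vector with entries $\tau^{-1/2}\sigma_j^{-1}$. The true law becomes normal with mean $\mathbf y_0=\sqrt\tau\,\mathbf b\otimes\mathbf f$ and identity covariance. The model covariance becomes
$$
\mathbf C=\mathrm{diag}(u_1,\dots,u_J)\otimes\mathbf I+e^t\,\mathbf b\mathbf b^T\otimes\mathbf K_n/n .
$$
Put $\delta=\varepsilon/4$. Gaussian integration gives $Ee^{-\delta W/2}=e^{-\delta\rho/2}$, where
$$
\rho=\mathbf y_0^T\Big(\mathbf C+\frac\delta{1-\delta}\mathbf I\Big)^{-1}\mathbf y_0+\mathrm{tr}\,\chi(\mathbf C),\qquad
\chi(x)=\log x+\frac1\delta\log\Big(1-\delta+\frac\delta x\Big).
$$
The function $\chi$ decreases strictly to $\chi(1)=0$ and then increases strictly. Also $\chi(x)\ge(\log x-2)_+$. We bound $\rho$ in three situations.

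- If $\max_ju_j\ge1+\delta$, then $n$ eigenvalues of $\mathbf C$ are at least $1+\delta$. Hence $\rho\ge cn$.
- If $\max_ju_j<1+\delta$, the quadratic form is at least $Q(t)/(1+3\delta)$. The $i$th largest eigenvalue of $\mathbf C$ is at least $e^t\hat\lambda_i$. Hence $\rho\ge(1-3\delta)G(t)$.
- If $\min_ju_j\le0.6$ and $\Lambda'(t)\le n/10$, at most $n/2$ of the $e^t\hat\lambda_i$ exceed $1/4$. By Weyl's inequality, at least $n/2$ eigenvalues of $\mathbf C$ are at most $0.85$. Hence $\rho\ge cn$.

It remains to pass from $\rho$ to $W$ uniformly. On $\Omega_n$ we have $u_j\ge n^{-3}$ for $j\ge1$. Put $u_0=e^t\hat\lambda_1$, omitting this coordinate if $\mathbf K_n=0$. If one of $u_0,\dots,u_J$ exceeds $e^{n^2}$, then
$$
W\ge n^2-3nJ\log n-|\mathbf z|^2\ge n-(|\mathbf z|^2-n^2/2)_+ ,
$$
and the last positive part has bounded expectation.

Otherwise, round $u_0,\dots,u_J$ up to the grid $\{n^{-4}(1+1/n)^l:l\ge0\}$, and mark the rounded quantities by a prime. Then $\mathbf C\le\mathbf C'\le(1+2/n)\mathbf C$, so that
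$$
W(\mathbf r)\ge W(\mathbf r')-2J,\qquad G(t')\ge G(t)/(1+2/n).
$$
The conditions $\min_{j\ge1}u_j\le1/2$ and $\Lambda'(t)\le n/20$ imply the third situation at $\mathbf r'$. At most $(Cn^3)^{J+1}$ grid points occur, and $Ee^{\delta(\rho-W)/2}=1$ at each. The maximum of $(\rho-W)_+$ over them therefore has expectation at most $C\log n$. Take $\zeta$ to be the sum of this maximum, $2J$ and $(|\mathbf z|^2-n^2/2)_+$. $\sharp$

Let $\psi(r)=(\nu_0+1)\log r+(\nu_0-1)/r$. Note that $\psi(r)\ge c/r-C$.

**Lemma 2** *The maximizer $\hat{\mathbf r}$ exists and belongs to $\Omega_n$. For any $t$ depending only on $\mathbf X$ and $f_0$,*
$$
W(\hat{\mathbf r})+2\psi(\hat r_0)\le\Lambda(t)+Q(t)+2\psi(e^t/N)+Z+C, \tag{A.3}
$$
*where, given $\mathbf X$, $Z$ is centred normal with variance at most $4Q(t)$.*

**Proof**: Since $p_{\mathbf r}\le\prod_{j\ge1}(2\pi\phi r_j)^{-n/2}$, the function $h_1$ tends to $-\infty$ at the boundary of its domain. For $j\ge1$ we have $\partial\log p_{\mathbf r}/\partial r_j\ge-n/(2r_j)$. The score equation then gives
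$$
\hat r_j\ge(\nu_1-1)/(n/2+\nu_1+1)\ge n^{-2}.
$$
Now compare $h_1(\hat{\mathbf r})$ with the value of $h_1$ at the point with parameter $t$ and all $u_j=1$. There $\mathbf C\ge\mathbf I$, so
$$
W\le\Lambda(t)+Q(t)+2\mathbf y_0^T\mathbf C^{-1}\mathbf z .
$$
The last term has variance at most $4Q(t)$. As $g_{\nu_1}$ is bounded, (A.3) follows. $\sharp$

Taking $e^t=N^{s/(s+1)}$ with $0<s<\alpha$ and using (F1), we obtain
$$
W(\hat{\mathbf r})+2\psi(\hat r_0)\le\tau|\mathbf f|^2+O_p\big(|\mathbf f|+N^{1/(s+1)}\big). \tag{A.4}
$$
The predictor (2) can be written as
$$
\hat{\mathbf f}=\mathbf H_{\tilde t}(\mathbf f+\bar{\mathbf z}),\qquad e^{\tilde t}=n\hat r_0\hat\tau\in\Big[\frac{e^{\hat t}}{\max_j\hat u_j},\frac{e^{\hat t}}{\min_j\hat u_j}\Big], \tag{A.5}
$$
where $\bar{\mathbf z}$ is a convex combination of the $\sigma_j\mathbf z_j$.

The next lemma selects the unfavourable sample sizes. The selection resembles that of Pólya peaks (Drasin and Shea, 1972), with the added difficulty that $\Lambda$ is random and changes with $n$.

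**Lemma 3** *Let $k$ be fixed, $1<s<\alpha$, $v>0$ and $V=V_n=vN^{1/q}$. Along a subsequence of $n$ there are nonrandom numbers $T$ such that, with probability tending to one,*
$$
\Lambda(T)\ge(1-1/s)V,\qquad\Lambda'(T)\le V/s, \tag{A.6}
$$
$$
\Lambda(T)-\Lambda(T-d)\le V(1-e^{-d/s})+V/s\quad\text{for all }d\ge0. \tag{A.7}
$$

**Proof**: Write $\bar\Lambda_n=E\Lambda$, and define $T_n$ by $\bar\Lambda_n(T_n)=V_n$. Apply (F1) with an exponent between $s$ and $\alpha$. It shows that $T_n\to\infty$ and $a_n:=V_ne^{-T_n/s}\to0$. Hence infinitely many $n$ satisfy $a_n=\min_{l\le n}a_l$. We restrict attention to these $n$ and claim that
$$
\bar\Lambda_n(t)\ge V_ne^{(t-T_n)/s}-V_1\qquad(t\le T_n). \tag{A.8}
$$
Put $w=a_ne^{t/s}\le V_n$. The claim is trivial if $w<V_1$. Otherwise let $l\le n$ be the largest index with $V_l\le w$. Then
$$
a_le^{T_l/s}=V_l\le a_ne^{t/s}\le a_le^{t/s},
$$
so $T_l\le t$. By (F1), $\bar\Lambda_n(t)\ge\bar\Lambda_l(T_l)=V_l$. The increments of $V_l$ are at most $V_1$, so $V_l\ge w-V_1$. This proves (A.8).

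We next show that $\Lambda$ concentrates. Put $\mathbf B=\mathbf I+e^t\mathbf K_n/n$. Deleting its $l$th row and column lowers $\log|\mathbf B|$ by
$$
\Delta_l=-\log(\mathbf B^{-1})_{ll}\in[0,\log(1+\kappa e^t)].
$$
Hadamard's inequality for $\mathbf B^{-1}$ gives $\sum_l\Delta_l\le\Lambda(t)$. By the Efron–Stein inequality,
$$
\mathrm{Var}\,\Lambda(t)\le E\sum_l\Delta_l^2\le(T_n+C)V_n\qquad(t\le T_n).
$$
For each fixed $l$, (F1) and Fatou's lemma give $\liminf V_n/T_n\ge E\,\mathrm{rank}(\mathbf K_l)$. The right side tends to infinity with $l$, by (F2) and the infinite rank of $k$. Thus the variance is $o(V_n^2)$. Apply Chebyshev's inequality at finitely many equally spaced levels of $\bar\Lambda_n$ and use monotonicity in $t$. This yields
$$
\sup_{t\le T_n}|\Lambda(t)-\bar\Lambda_n(t)|=o_p(V_n).
$$

Take $T=T_n-1$. Then $\Lambda(T+1)=V+o_p(V)$, and $\Lambda(T-d)\ge Ve^{-(d+1)/s}-o_p(V)$ uniformly in $d\ge0$. Now (A.6) and (A.7) follow from $\Lambda'(T)\le\Lambda(T+1)-\Lambda(T)$ and the strict inequality $1-e^{-1/s}<1/s$. $\sharp$

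**Proof of Theorem 1(a)**: For every $s>\alpha$ there are infinitely many $i$ with $\lambda_i\ge i^{-s}$. We let $i$ run through these values.

For $D$, choose $\alpha<s<2\beta$, $n=\lceil i^{s+1}\rceil$ and $f_0=e_1$. With probability tending to one, $\|e_1\|_n^2\ge1/2$ and, by (F2), $\hat\lambda_i\ge i^{-s}/2$. If $e^t\ge2e^3i^s$, then $\Gamma(t-2)\ge i$. Otherwise
$$
Q(t)\ge N\|e_1\|_n^2/(1+\kappa e^t)\ge ci .
$$
Hence (A.2) gives $ED_n\ge cn^{1/(s+1)}$, and $s+1<q$.

For $R$, take $f_0=0$. Choose $0<s'<\alpha<s$ and $w$ with $s(s'+1)/s'<w<q$, and put $n=\lceil i^w\rceil$. By (A.4) with $s'$ and Lemma 1, $1/\hat r_0=O_p(N^{1/(s'+1)})$, and $\max_j\hat u_j<2$ with probability tending to one. By (A.5) and (F2), $e^{\tilde t}\hat\lambda_i\to\infty$ in probability.

Let $\mathbf P$ project onto the first $i$ eigenvectors of $\mathbf K_n$. The matrix $(\mathbf z_j^T\mathbf P\mathbf z_{j'}/i)$ tends to $\mathbf I_J$ in probability. So, with probability tending to one, every convex combination $\bar{\mathbf z}$ of the $\sigma_j\mathbf z_j$ satisfies $|\mathbf P\bar{\mathbf z}|^2\ge i/(2\tau)$. It follows that, with probability tending to one,
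$$
N\|\hat f\|_n^2\ge\tau|\mathbf P\bar{\mathbf z}|^2/4\ge i/8\ge cn^{1/w}.
$$
Since $w<q$, this proves the claim. $\sharp$

**Proof of Theorem 1(b)**: Fix $4<s<\alpha$, $0<\theta<1$ and $b\ge2$. Choose $v$ in Lemma 3 so that
$$
V':=(1-4/s)V=(\theta qN)^{1/q}\{(s-4)/b\}^{2\beta/q}.
$$
Put $M=\lceil bV/s\rceil$ and
$$
f_0=\{V'/(NM)\}^{1/2}\sum_{i\le M}\xi_ie_i,
$$
with independent random signs $\xi_i$. Then $\sum_ii^{2\beta}f_{0i}^2\to\theta$, so $f_0\in S_\beta$ for all signs.

Work on the design events given by Lemma 3 and (F3), whose probability tends to one. There
$$
\tau|\mathbf f|^2=\{1+o(1)\}V',\qquad
E_\xi\,\tau\mathbf f^T\mathbf H_T\mathbf f\le\{1+o(1)\}\frac{V'}M\Lambda'(T)\le\{1+o(1)\}\frac{V'}b. \tag{A.9}
$$
By (A.1) and (A.6),
$$
\Gamma(t-2)\ge(1-3.5/s)V=V'+V/(2s)\qquad(t\ge T). \tag{A.10}
$$
The right side exceeds $\tau|\mathbf f|^2\ge Q(T)$. For $t\le T$ we have $Q(t)\ge Q(T)$. Therefore $\inf_tG(t)\ge Q(T)$.

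With $b=2$, (A.9) gives $E_\xi Q(T)\ge\{1/2-o(1)\}V'$. Average (A.2) over the signs and the design, using $G\ge0$ off the design events. For some nonrandom choice of signs,
$$
ED_n(f_0|\mathbf X)\ge\{1-\varepsilon-o(1)\}V'/4 .
$$
Let $\varepsilon\to0$, $\theta\to1$ and $s\to\alpha$, and use $2^{-2\beta/q}\ge1/2$. $\sharp$

**Proof of Theorem 1(c)**: *The bound on $R$.* Use the preceding construction with $b=60$. Take $s>2\beta$ so large that $2\tau\sum_j\sigma_j^2V/s\le V'/30$. By (A.4), $W(\hat{\mathbf r})\le V'+o_p(V)$.

Lemma 1 with small $\varepsilon$, together with (A.10), shows that $\hat t<T$ with probability tending to one. Then $\Lambda'(\hat t)\le V/s$, and the second assertion of Lemma 1 gives $1/2<\hat u_j<2$. By (A.5), $\mathbf H_{\tilde t}^2\le2\mathbf H_T$. Since $\mathbf f=(\mathbf f-\hat{\mathbf f})+\mathbf H_{\tilde t}\mathbf f+\mathbf H_{\tilde t}\bar{\mathbf z}$,
$$
N\|\hat f-f_0\|_n^2\ge\tfrac13\tau|\mathbf f|^2-2\tau\mathbf f^T\mathbf H_T\mathbf f-2\tau\sum_j\sigma_j^2\mathbf z_j^T\mathbf H_T\mathbf z_j .
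$$
On the design events, the two subtracted terms have total conditional mean at most $\{1+o(1)\}V'/15$. By Markov's inequality, their sum exceeds $V'/5$ with probability at most $1/3+o(1)$. For some choice of signs, therefore, $N\|\hat f-f_0\|_n^2\ge V'/8$ with probability at least $2/3-o(1)$. Letting $\theta\to1$ and $s\to\alpha$ gives the bound.

*The bound on $D^*$.* Fix $9<s<\alpha$ and any $v>0$ with
$$
v^q(1+3q^24^\beta/s)<qs^{2\beta}. \tag{A.11}
$$
Work on the design events of Lemma 3 and (F3). We construct $f_0\in S_\beta$ with $\inf_tG(t)\ge(1-9/s)V$.

*Step 1: construction.* By (A.1) and (A.6), $m(T)\le2V/s$. Put $L=\lceil V^{3/4}\rceil$ and $l^*=\lceil m(T)/L\rceil=O(V^{1/4})$. For $0\le l\le l^*$, let $\mathbf P_l$ project onto the eigenvectors of $\mathbf K_n$ with index greater than $lL$. Set $\mathbf P_{l^*+1}=0$ and
$$
w_l=\int_{-\infty}^Tm(u)\,1\{\lceil m(u)/L\rceil=l\}\,du .
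$$
For $l=1,\dots,l^*$ in turn, choose $g_l\in\mathrm{span}(e_1,\dots,e_{(l+1)L})$ with $N\|g_l\|_n^2=w_l$, subject to the following conditions on it and its vector of values $\mathbf g_l$:

- $\mathbf P_l\mathbf g_l=\mathbf g_l$;
- $\mathbf g_l^T\mathbf P_{l''}\mathbf g_{l'}=0$ for all $l'<l$ and $0\le l''\le l^*$;
- $g_l$ is orthogonal to $g_1,\dots,g_{l-1}$ in the inner product defining $S_\beta$.

These are at most $lL+l^*(l^*+2)<(l+1)L$ linear conditions. A nonzero solution therefore exists, and it can be normalized by (F3). Let $f_0=\sum_lg_l$.

*Step 2: no scale fits $f_0$ cheaply.* The numbers $d_l=(1+e^t\hat\lambda_{lL+1})^{-1}$ are nondecreasing in $l$, and
$$
\mathbf I-\mathbf H_t\ge\sum_{l=0}^{l^*}d_l(\mathbf P_l-\mathbf P_{l+1}).
$$
The $\mathbf g_l$ are mutually orthogonal for the matrix on the right, so $Q(t)\ge\sum_lw_ld_l$. If $\lceil m(u)/L\rceil=l$, then $e^u\hat\lambda_{lL+1}\le1$. With $\gamma_i=-\log\hat\lambda_i$, it follows that
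$$
Q(t)\ge\int_{-\infty}^T\frac{m(u)\,du}{1+e^{t-u}}
=\sum_{i\le m(T)}\int_{\gamma_i}^T\frac{du}{1+e^{t-u}}
\ge\sum_{i\le m(T)}\{T-\gamma_i-\log(1+e^{t-\gamma_i})\}.
$$
Since $\log(1+e^x)\le(x-2)_++3$, we obtain from (A.1) and (A.6) that, for every $t$,
$$
G(t)\ge\Gamma(T)-3m(T)\ge\Lambda(T)-8\Lambda'(T)\ge(1-9/s)V .
$$

*Step 3: $f_0$ belongs to $S_\beta$.* Put $h(d)=m(T-d)$ and $h_0(d)=(V/s)e^{-d/s}$. By (A.1), (A.6) and (A.7),
$$
\int_0^d(h-h_0)\le3V/s\qquad\text{for all }d\ge0. \tag{A.12}
$$
In particular $\int_0^\infty h=O(V)$. By the third condition in Step 1 and (F3),
$$
N\sum_ii^{2\beta}f_{0i}^2\le\{1+o(1)\}\int_0^\infty h\,(h+2L)^{2\beta}=\int_0^\infty h^q+o(V^q).
$$
We bound the last integral by the majorization argument of Hardy, Littlewood and Pólya. Convexity gives $h^q-h_0^q\le qh^{2\beta}(h-h_0)$. The function $h^{2\beta}$ is nonnegative, nonincreasing and at most $(2V/s)^{2\beta}$. Integration by parts and (A.12) therefore give
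$$
\int_0^\infty h^q\le\frac{V^q}{qs^{2\beta}}+q\Big(\frac{2V}s\Big)^{2\beta}\frac{3V}s
=\frac{V^q}{qs^{2\beta}}\Big(1+\frac{3q^24^\beta}s\Big).
$$
By (A.11), $f_0\in S_\beta$ for large $n$.

Now (A.2) gives $D^*(\beta)\ge(1-9/s)v/2$. Taking the supremum over $v$ in (A.11),
$$
D^*(\beta)\ge(1-9/s)(1+3q^24^\beta/s)^{-1/q}A(\beta,s).
$$
Letting $s\to\alpha$ completes the proof. $\sharp$

The upper bounds start from the determinant-plus-approximation inequality of Seeger, Kakade and Foster (2008), here in the form (A.3).

**Lemma 4** *Let $k(u,v)=\sum_i\lambda_ie_i(u)e_i(v)$, where $\lambda_1=1$ and $i^2\lambda_i$ is positive and nonincreasing. The $\lambda_i$ may depend on $n$. Consider the h-likelihood fit, and let $\beta>1/2$.*

*(a) There is $\delta_n=\delta_n(\mathbf X)\ge0$ with $E\delta_n\to0$ such that, for all $t$ and all $f_0\in S_\beta$,*
$$
2D_n(f_0|\mathbf X)\le\Lambda(t)+(1+\delta_n)N\sum_i\frac{f_{0i}^2}{1+e^t\lambda_i}+\delta_nN^{1/q}+2\psi(e^t/N)+C .
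$$

*(b) Suppose that $2ED_n(f_0|\mathbf X)\le V$ on $S_\beta$, where $V/\log n\to\infty$ and $V=o(\sqrt n)$. Then for large $n$ the median of $N\|\hat f-f_0\|_n^2$ is at most $C_\sigma V$ on $S_\beta$, with $C_\sigma$ depending only on the $\sigma_j$.*

**Proof**: (a) Put $w_i^2=(1+i^{2\beta}N^{-2\beta/q})^{-1}$. Let $\delta_n$ be the Hilbert–Schmidt norm of the matrix with entries $w_iw_l(\langle e_i,e_l\rangle_n-1\{i=l\})$. Then
$$
E\delta_n^2\le C\Big(\sum_iw_i^2\Big)^2\Big/n\le CN^{2/q}/n\to0 .
$$
With $\|\cdot\|$ the norm of $L^2(\mu)$, every $g\in S_\beta$ satisfies
$$
\|g\|_n^2\le(1+\delta_n)\|g\|^2+\delta_nN^{-2\beta/q}.
$$
In terms of the reproducing kernel norm,
$$
Q(t)=N\min_h\{\|f_0-h\|_n^2+e^{-t}\|h\|_k^2\}.
$$
Take $h$ with coefficients $f_{0i}e^t\lambda_i/(1+e^t\lambda_i)$, so that $f_0-h\in S_\beta$. Insert the resulting bound in (A.3) and take the expectation given $\mathbf X$.

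(b) Apply Lemma 1 with $\varepsilon=1/4$. The nonnegative variable $W(\hat{\mathbf r})+\zeta$ has mean at most $2V$. So with probability at least $7/8$ it is at most $16V$, and then $G(\hat t)\le22V$.

Put $i=\lceil23V\rceil$ and $e^T=2e^3/\lambda_i$. By (F3), with probability tending to one, $\hat\lambda_i\ge\lambda_i/2$ and hence $\Gamma(T-2)\ge i$. On the two events together, $\hat t<T$. By (F1),
$$
E\Lambda'(T)\le i+2e^3\sum_{l>i}(i/l)^2\le(1+2e^3)i .
$$
Thus, outside a further event of probability $o(1)$, Lemma 1 gives $1/2<\hat u_j<2$. By (A.5),
$$
N\|\hat f-f_0\|_n^2\le4Q(\hat t)+4\tau\sum_j\sigma_j^2\mathbf z_j^T\mathbf H_T\mathbf z_j .
$$
Markov's inequality for the last sum shows that the left side is at most $C_\sigma V$ with probability at least $3/4-o(1)$. $\sharp$

**Proof of Theorem 2**: Take $e^t=M^{2B}$ in Lemma 4(a). By (F1),
$$
E\Lambda(t)\le M\int_0^\infty\log(1+u^{-2B})\,du=bM,\qquad b=\frac\pi{\sin\{\pi/(2B)\}}.
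$$
Put $M_0=N^{1/(2B+1)}$. If $\beta=B$, the choice $M=M_0$ makes every term $O(M_0)$ in expectation, uniformly over $S_B$.

If $\beta<B$, take $M=M_0+M_1w^{1/(2\beta)}$ and average the inequality over $w$ uniform on $(0,1)$. The average of $M$ is $M_0+2\beta M_1/q$. Also
$$
\int_0^1\frac{dw}{1+(M/i)^{2B}}\le\Big(\frac i{M_1}\Big)^{2\beta}\int_0^\infty\frac{dw}{1+w^{B/\beta}}
=\gamma\Big(\frac i{M_1}\Big)^{2\beta},\qquad\gamma=\frac{\pi\beta/B}{\sin(\pi\beta/B)} .
$$
Choose $M_1=(q\gamma N/b)^{1/q}$. Then $\psi(M^{2B}/N)\le C(M_0+\log n)=o(N^{1/q})$, and
$$
2E\sup_{S_\beta}D_n\le\frac{2\beta}qbM_1+\gamma NM_1^{-2\beta}+o(N^{1/q})=bM_1+o(N^{1/q}).
$$
Since $bM_1=2U(\beta,B)N^{1/q}$, the bound on $D^*$ follows. Lemma 4(b) gives the assertions about $R$. $\sharp$

**Proof of Theorem 3**: By Theorem 1(a), each of the conditions $D(B)<\infty$ and $R(B)<\infty$ forces $\alpha\ge2B$. Parts (b) and (c) then give the lower bounds. By Theorem 2, the h-likelihood fit with $k_B$ satisfies both conditions. The upper bounds follow because $U(\beta,B)=\{1+O(B^{-2})\}A(\beta,2B)$. $\sharp$

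**Proof of Theorem 4**: Put $M=\lceil N^{1/q}\rceil$, $e^t=1/\lambda_M$ and $S=\sum_{i<M}s_i$. By (3),
$$
\Lambda_\infty(t)\le M\log2+\sum_{i<M}is_i\log(1+1/i)+\sum_{i>M}(M/i)^2\le2M+S .
$$
In both cases, $s_i\ge q$ for all $i<M$ outside an initial segment of bounded length. Hence $\lambda_M/\lambda_i\le C(i/M)^q$ for $i\le M$. This gives
$$
\sup_{f_0\in S_\beta}N\sum_i\frac{f_{0i}^2}{1+e^t\lambda_i}\le CNM^{-2\beta}\le CM,\qquad Ne^{-t}\le C .
$$
Since $t\le S$, we also have $\psi(e^t/N)\le C(1+S)$. By Lemma 4(a), $E\sup_{S_\beta}D_n\le C(M+S)$.

In case (a), $M\le n$, so $S\le(2+\omega_n)M$. In case (b), $S\le2M+CM\log n/\log M=O(M)$. Lemma 4(b) gives the prediction bounds. $\sharp$
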